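# Long Convoys in Escape Sensing Games: Optimal Orderings and the Power of Coordination

Claude

*Autonomous unpublished manuscript*

## Abstract

In an Escape Sensing Game, Blue orders a convoy of targets, and Red intercepts them with sensors that must recharge after each use. Optimal play is known to be NP-hard, whether the sensors are coordinated or act greedily. We ask what happens when the convoy grows while its composition and the finite recharging time stay fixed.

Against coordinated sensors, the share $c$ of the total value that Blue saves in the limit has a closed form, and sorting the targets by type attains it. Against greedy sensors, deciding whether the corresponding share $g$ reaches a given threshold is PSPACE-complete. For targets of equal value, we prove
$$c\le g\le\sqrt{2c(1+c)}-c,$$
and show that every pair $(c,g)\in[0,1]^2$ in this region is approached as the recharging time grows. Coordination thus gains Red at most a $1-1/\sqrt2\approx29.3\%$ share of a long convoy of equally valuable targets, and this constant is optimal.

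## 1 Introduction

Boehmer, Han, Xu, and Tambe [3] introduced *Escape Sensing Games* (ESGs) to study how targets can be protected by their arrangement alone. Blue sends targets through a channel in an order of her choice. Each of Red's sensors can sense only certain targets, and it must pause for $\tau$ steps after sensing one. The targets might be supply ships passing pirates, or packets passing an eavesdropper.

In such applications there are often few kinds of targets and many targets of each kind. Boehmer et al. use target types to speed up a dynamic program, but they do not examine what large multiplicities do to the game. This suggests the following question.

> *If Blue has many targets of each type, what share can she save, and does it pay to interleave the types?*

One expects interleaving to help, since a cheap target can keep a sensor busy while an expensive one passes. One also expects greedy sensors to be the easier opponent to plan against, since their behavior can be simulated, whereas a coordinated best response is NP-hard to compute [3]. For long convoys, we show that the first expectation fails against coordinated sensors and that the second is reversed.

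### 1.1 Our Contribution

Throughout, $\tau$ is finite.

In Section 4, we solve the long-convoy game against coordinated sensors. A target that $d$ sensors are capable of sensing contributes a $\max\{0,1-d/(\tau+1)\}$ fraction of its value, however the capabilities of the sensors overlap (Theorem 2). Sorting by type is optimal up to an error independent of the multiplicities. It is exactly optimal if all multiplicities are divisible by $\tau+1$. Red's side of this result rests on a list-coloring theorem of Cambie and Cames van Batenburg [4]. We implement it online, so Red need not know the ordering in advance.

In Section 5.1, we determine the power of coordination, which Boehmer et al. measured experimentally. For targets of equal value, we find the closure of the set of possible pairs of shares against coordinated and greedy sensors (Theorem 4).

In Section 5.2, we prove that the long-convoy problem against greedy sensors is PSPACE-complete, even with equal values (Theorem 6). The same holds for finite convoys whose multiplicities are written in binary. With the targets listed individually, the finite problem is NP-complete [3].

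## 2 Long Convoys: The Model

An ESG $\mathcal I$ consists of

1. sensors $s_1,\dots,s_k$ with a common integer recharging time $\tau\ge1$, and
2. a set $\Gamma$ of target types. Each type $\gamma$ has a value $v_\gamma>0$, a multiplicity $\ell_\gamma\ge1$, and a *list* of the $d_\gamma$ sensors capable of sensing it.

We write $\omega:=\tau+1$ and $W:=\sum_\gamma\ell_\gamma v_\gamma$.

Blue chooses an ordering of the targets. A *valid sensing plan* assigns some of the targets to one sensor each from their lists, so that targets assigned to the same sensor are more than $\tau$ positions apart. The other targets *escape*, and their total value is Blue's utility.

A sensor *fires* at the position of each target assigned to it. It is *busy* at the next $\tau$ positions and *ready* otherwise. At most $\tau$ sensors are busy at any position.

**Coordinated and greedy sensors.** A coordinated Red sees the ordering and picks a valid plan minimizing Blue's utility. Blue's best utility against this opponent is the Stackelberg value $\mathrm{OPT}(\mathcal I)$.

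With greedy sensors, each target in turn is sensed by the first ready sensor of its list, in the order $s_1,\dots,s_k$. It escapes if there is no such sensor. This is the non-coordinated model of [3], and we denote Blue's best utility in it by $\mathrm{OPT}_{\rm gr}(\mathcal I)$. A target with $d_\gamma\ge\omega$ never escapes greedy sensors.

**Escape shares.** Let $N\mathcal I$ be the game $\mathcal I$ with all multiplicities multiplied by $N$. The *coordinated* and *greedy escape shares* are
$$c(\mathcal I):=\lim_{N\to\infty}\frac{\mathrm{OPT}(N\mathcal I)}{NW},\qquad g(\mathcal I):=\lim_{N\to\infty}\frac{\mathrm{OPT}_{\rm gr}(N\mathcal I)}{NW}.$$
Both limits exist, by Theorem 2 and Proposition 3. The problem **Greedy Escape Share** asks whether $g(\mathcal I)\ge q$, given a rational $q$ and a game $\mathcal I$ with rational values.

**An example.** Let $\tau=1$, and take two equally frequent types of value $1$ with lists $\{s_1,s_2\}$ and $\{s_1\}$. Alternating them keeps a greedy $s_1$ occupied with the first type, so $g=1/2$. A coordinated Red does better: Theorem 2 gives $c=1/4$.

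## 3 Related Work

**Games and planning with recharging.** Boehmer et al. [3] prove that Red's best response, the Stackelberg equilibrium, and Blue's best ordering against greedy sensors are all NP-hard to compute. Kaczmarczyk et al. [10] study routing through a graph whose traps need time to reload. We know of no earlier work on the limits $c$ and $g$.

Red's online problem is a form of matching with reusable resources [5, 6]. That literature compares an algorithm with the offline optimum, whereas we need an absolute guarantee for each target.

**List coloring.** A valid plan is a partial list coloring of the $\tau$-th power of a path. Albertson, Grossman, and Haas [1] conjectured that, in any graph, the fraction of vertices colorable from short lists is at least the list size divided by the choice number. Noel [11] disproved this.

For graphs of pathwidth $p$ with lists of size $p+1$, Cambie and Cames van Batenburg [4, Theorem 2.3] construct a random proper coloring in which each vertex's color is uniform on its list. The existence of the distribution in Proposition 1 follows from their theorem. We add only a short online implementation for powers of paths.

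**Cuts in powers of paths.** Antoniuk, Dudek, and Ruciński [2, Lemma 2.2] give an asymptotically sharp lower bound on the number of monochromatic edges in a two-colored power of a path. The constant $1-1/\sqrt2$ is implicit in it. Our Lemma 5 uses their exchange step and gives a bound for prescribed sizes of the two color classes.

**Periodic problems.** Orlin [12] showed that periodic versions of many NP-complete problems are PSPACE-complete. Ho and Ouaknine [9] prove such a result for cyclic routing. In our reduction, the composition of the convoy must be fixed without knowing a solution. We achieve this by permuting the colors of a 3-coloring, an idea from the zero-knowledge protocol of Goldreich, Micali, and Wigderson [8].

## 4 Long Convoys against Coordinated Sensing

We first give a strategy for Red and then show that a sorted convoy matches it.

### 4.1 An Online Strategy for Red

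**Proposition 1.** *Red has a randomized strategy that decides on each target in polynomial time, without knowing the later targets, and always produces a valid plan. For every fixed ordering, it senses each target of type $\gamma$ with probability $\min\{1,d_\gamma/\omega\}$.*

*Proof.* Bring every list to size exactly $\omega$, either by deleting sensors or by adding fictitious sensors private to the target. A target assigned to a fictitious sensor escapes. It suffices to assign each target a sensor that is uniform on its new list and differs from the previous $\tau$ choices.

Let $y_j$ be the sensor assigned to the $j$-th most recent target. We maintain sets $A_1,\dots,A_\tau$ with the following invariant:

> $A_j$ has size $\omega-j+1$ and is determined by $y_1,\dots,y_{j-1}$. Conditioned on $y_1,\dots,y_{j-1}$, the sensor $y_j$ is uniform on $A_j$.

Initially, take disjoint sets $A_j$ of fictitious sensors and draw the $y_j$ independently and uniformly.

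When a target with list $L$ arrives, set $B_1:=L$. For $j=1,\dots,\tau$, let $\varphi_j:A_j\to B_j$ be the bijection that fixes $A_j\cap B_j$ pointwise and matches the remaining elements in a fixed order. Put
$$f_j:=\varphi_j(y_j),\qquad B_{j+1}:=B_j\setminus\{f_j\}.$$
Assign the target to the only element $y$ of $B_\omega$.

This choice is valid. If $y=y_j$, then $y\in A_j\cap B_j$, so $f_j=y$ and $y$ would have been removed.

The sequences $(y_1,\dots,y_j)$ and $(f_1,\dots,f_j)$ determine each other, by induction on $j$. By the invariant, $f_j$ is therefore uniform on $B_j$ given $f_1,\dots,f_{j-1}$. Hence $(f_1,\dots,f_\tau,y)$ is a uniformly random ordering of $L$.

In particular, $y$ is uniform on $L$. Moreover, given $y$ and $f_1,\dots,f_{j-1}$, the element $f_j$ is uniform on $B_j\setminus\{y\}$. The invariant thus holds for the new history $(y,y_1,\dots,y_{\tau-1})$ with
$$A_1':=L,\qquad A'_{j+1}:=A_j\setminus\{\varphi_j^{-1}(y)\}\quad(1\le j<\tau).\qquad\square$$

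### 4.2 The Stackelberg Value

Call an ordering *sorted* if the targets of each type are consecutive. Define
$$U(\mathcal I):=\sum_{\gamma\in\Gamma}\ell_\gamma v_\gamma\max\Big\{0,\,1-\frac{d_\gamma}{\omega}\Big\}.$$

**Theorem 2.** *Every ESG with finite recharging time satisfies $\mathrm{OPT}(\mathcal I)\le U(\mathcal I)$. Every sorted ordering guarantees Blue at least $U(\mathcal I)-\frac\omega4\sum_\gamma v_\gamma$. If $\omega$ divides all multiplicities, it guarantees $U(\mathcal I)$. Consequently,*
$$c(\mathcal I)=U(\mathcal I)/W.$$

*Proof.* For every ordering, Proposition 1 leaves Blue an expected utility of $U(\mathcal I)$. Hence some valid plan leaves her at most $U(\mathcal I)$.

Now take a sorted ordering and a type with $d:=d_\gamma<\omega$. Write $\ell_\gamma=m\omega+\rho$ with $0\le\rho<\omega$. A sensor fires at most once in $\omega$ consecutive positions, so Red senses at most $md+\min\{\rho,d\}$ targets of this type. This exceeds $\ell_\gamma d/\omega$ by
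$$\min\{\rho,d\}-\frac{\rho d}{\omega}\le d\Big(1-\frac d\omega\Big)\le\frac\omega4,$$
and by nothing if $\rho=0$. Summing over the types gives both guarantees. The error does not depend on the multiplicities, which gives the limit. $\square$

Since Red's strategy is online, Blue cannot exceed $U(\mathcal I)$ in expectation even by drawing her ordering in advance at random and keeping it secret.

## 5 Long Convoys against Non-Coordinated Sensing

Against greedy sensors, interleaving can pay. We ask how much Blue can gain from it and how hard it is to do optimally. The following fact is proved in Appendix A.

**Proposition 3.** *The limit $g(\mathcal I)$ exists, and Greedy Escape Share is in PSPACE.*

### 5.1 The Power of Coordination

**Theorem 4.** *If all targets have the same value, then $c=c(\mathcal I)$ and $g=g(\mathcal I)$ satisfy*
$$c\le g\le\sqrt{2c(1+c)}-c.\tag{1}$$
*Conversely, every pair in $[0,1]^2$ satisfying (1) is a limit of pairs $(c(\mathcal I),g(\mathcal I))$ of such games with $\tau\to\infty$. In particular, the supremum of $g-c$ over these games is $1-1/\sqrt2$.*

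The idea is that a target escapes only if each of its sensors fired shortly before it. We therefore count how often a sensed target closely precedes an escaping one. For a binary word $w$, let
$$\Phi(w):=|\{(i,j):\ i<j\le i+\tau,\ w_i=1,\ w_j=0\}|.$$
For $P,Q\ge0$, let $h(P,Q):=P+Q-\sqrt{P^2+Q^2}$. This function is nondecreasing in both arguments. It is superadditive by the triangle inequality.

**Lemma 5.** *Every word $w$ with $P$ ones and $Q$ zeros satisfies $\Phi(w)\le\omega\,h(P,Q)$.*

*Proof.* First let $w=1^a0^b$ with $a,b\ge1$. Shortening a run to length $\tau$ does not change $\Phi$, so we may assume $a,b\le\tau$. If $a+b\le\omega$, then
$$\Phi(w)=ab\le\omega\cdot\frac{2ab}{a+b+\sqrt{a^2+b^2}}=\omega\,h(a,b).$$
If $a+b\ge\omega$, then
$$\Phi(w)=ab-\binom{a+b-\tau}{2}.\tag{2}$$
By the AM–GM inequality, this is at most
$$ab-\frac{(a+b-\omega)^2}{2}=\omega(a+b)-\frac{a^2+b^2+\omega^2}{2}\le\omega\,h(a,b).$$

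Now consider a general word. Deleting leading zeros preserves $\Phi$ and does not increase the bound, so we may assume that it starts with $1$. Among all words starting with $1$ that have $P$ ones and $Q$ zeros, let $w$ maximize $\Phi$. Subject to this, let its run lengths $(r_1,\dots,r_m)$ be lexicographically largest. We claim that
$$r_i+r_{i+1}\ge\tau\qquad\text{for all }i\le m-2.\tag{3}$$

Otherwise, take the smallest violating $i$, and let $\xi$ be the symbol of run $i$. Let $p$ and $p'$ be the first positions of runs $i+1$ and $i+2$. As in [2], swap the letters at these positions. This moves one $\xi$ from $p'$ to $p$.

Let $M$ be the number of pairs of $\xi$'s at distance at most $\tau$. The swap does not increase $M$, for three reasons:

- The moved letter was already within distance $\tau$ of all of run $i$.
- It stays at distance more than $\tau$ from earlier runs of $\xi$. If there are any, then $r_{i-1}+r_i\ge\tau$ by the choice of $i$.
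- It moves away from all later $\xi$'s.

If $\xi=1$, then $\Phi(w)=\sum_{j:w_j=1}\min\{\tau,|w|-j\}-M$, and the swap does not decrease the sum. If $\xi=0$, then $\Phi(w)=\sum_{j:w_j=0}\min\{\tau,j-1\}-M$. Here the sum is unchanged, because $i\ge2$ and so $p>r_{i-1}+r_i\ge\tau$.

In both cases $\Phi$ does not decrease, the lengths $r_1,\dots,r_{i-1}$ are unchanged, and $r_i$ grows. This contradiction proves (3).

By (3), every pair counted by $\Phi(w)$ lies in a run of ones and the run of zeros directly after it. The lemma follows from the first case, together with the superadditivity and monotonicity of $h$. $\square$

*Proof of Theorem 4.* Let all values be $1$. Squaring shows that, for $c,g\in[0,1]$, condition (1) is equivalent to
$$0\le g-c\le1-\sqrt{g^2+(1-g)^2}.\tag{4}$$
The right-hand side has maximum $1-1/\sqrt2$, attained at $g=1/2$.

**The bounds.** The greedy plan is valid, so $g\ge c$.

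Consider any ordering of the $n$ targets of $N\mathcal I$. Let $w_j=1$ if the greedy sensors sense the $j$-th target, and $w_j=0$ otherwise. Let $Q$ be the number of zeros, and let $d_j$ be the list size of the $j$-th target.

If $w_j=0$, then all $d_j$ sensors of that target fired in the preceding $\tau$ positions. Hence $\sum_{j:w_j=0}d_j\le\Phi(w)$. Theorem 2 and Lemma 5 give
$$nc=U(N\mathcal I)\ge\sum_{j:w_j=0}\Big(1-\frac{d_j}{\omega}\Big)\ge Q-h(n-Q,Q).$$
Apply this to optimal orderings, divide by $n$, and let $N\to\infty$. We obtain $g-c\le h(1-g,g)$, which is the upper bound in (4).

**Tightness.** Let $(c_0,g_0)$ satisfy (4). If $g_0\in\{0,1\}$, then $c_0=g_0$, and a single type with list size $\omega$ or $0$ suffices. Otherwise, put
$$(\alpha,\beta):=\frac{(1-g_0,\ g_0)}{\sqrt{g_0^2+(1-g_0)^2}},\qquad a:=\lceil\alpha\omega\rceil,\qquad b:=\lceil\beta\omega\rceil.$$
For large $\tau$, we have $a,b\le\tau$ and $a+b\ge\omega$.

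Take sensors $s_1,\dots,s_a$, followed by $\omega$ *catch sensors*. For each $i\in[a]$, add a *decoy* whose list consists of $s_i$ and the catch sensors. For each $j\in[b]$, add a *cargo target* whose list is some subset of $\{s_i:i\in[a],\ a-i+j\le\tau\}$. The total size $D$ of the cargo lists can be any integer from $0$ to $\Phi(1^a0^b)$.

Let Blue repeatedly send decoys $1,\dots,a$ followed by cargo targets $1,\dots,b$. Since $a+b\ge\omega$, decoy $i$ always fires $s_i$, so all cargo escapes. Decoys never escape in any ordering. Together with Theorem 2, this gives
$$g=\frac b{a+b},\qquad g-c=\frac{D}{\omega(a+b)}.$$

As $\tau\to\infty$, we have $g\to g_0$. By (2) and $\alpha^2+\beta^2=1$,
$$\frac{\Phi(1^a0^b)}{\omega(a+b)}\longrightarrow\frac{\alpha+\beta-1}{\alpha+\beta}=1-\sqrt{g_0^2+(1-g_0)^2}.$$
We can therefore choose $D$ so that $g-c\to g_0-c_0$. $\square$

The assumption of equal values is needed. Take $a=\tau$, $b=1$, and $D=\tau$ in the construction, and let the value of the cargo grow. Then $g\to1$ and $c\to1/\omega$. This ratio is the worst possible for arbitrary values: only types with $d_\gamma\le\tau$ can escape greedy sensors, so Theorem 2 gives $g\le\omega c$.

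### 5.2 Complexity Analysis

In contrast to $c$, the share $g$ is intractable.

**Theorem 6.** *Greedy Escape Share is PSPACE-complete. It remains hard if all values are $1$, all multiplicities are at most $6$, and $\tau<k$.*

*Deciding whether $\mathrm{OPT}_{\rm gr}(\mathcal I)$ reaches a given threshold is also PSPACE-complete if multiplicities are written in binary, even with all values equal to $1$.*

*Proof.* Membership of the first problem is Proposition 3. For the second, guess the ordering target by target, storing only the remaining multiplicities, the remaining recharging times, and the utility. Then apply Savitch's theorem.

We reduce from **Periodic 3-Coloring**. Its input is a nonempty set $V$ and two separate collections $E_0,E_1$ of ordered pairs from $V$, with no loops in $E_0$. The question is whether there are colorings $\chi_r:V\to[3]$ for $r\in\mathbb Z$ such that, for all $r$,
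$$\chi_r(u)\ne\chi_r(v)\ \text{ for }(u,v)\in E_0,\qquad\chi_{r-1}(u)\ne\chi_r(v)\ \text{ for }(u,v)\in E_1.$$

This problem is PSPACE-hard for the following reason. Given a 3-CNF formula $F(x,x')$, it is PSPACE-complete to decide whether some infinite sequence of assignments satisfies $F(x_{r-1},x_r)$ for all $r$ [12]. Apply the standard reduction from 3-SAT to 3-coloring [7] in each layer $r$. Then join each of the three palette vertices to the other two palette vertices of the next layer, so that all layers use the same palette.

Our construction forces a nearly lossless convoy to consist mostly of blocks of $\omega$ targets. Each block represents one layer. It contains three color sensors for each vertex, and the one that fires first gives the vertex's color. A target in the middle of a block can test both the start of its own block and the end of the previous one.

**Construction.** Let $E$ be the disjoint union of $E_0$ and $E_1$, and set $\tau:=5|V|+|E|$. We add the following sensors, with the five groups in this order. Here $\pi\in\{0,1\}$ is the sensor's *phase*, and $\bar\pi:=1-\pi$.

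1. *Color sensors* $x^\pi_{v,i}$ for $v\in V$ and $i\in[3]$.
2. *Front sensors* $a^\pi_v$ for $v\in V$.
3. *Back sensors* $b^\pi_v$ for $v\in V$.
4. *Edge sensors* $z_e$ for $e\in E$, which have no phase.
5. $\omega$ *catch sensors*.

Let $S^\pi$ consist of the sensors of phase $\pi$ and the edge sensors, so that $|S^\pi|=\tau$. For each $\pi$, we add a *cargo* type with list $S^\pi$ and multiplicity $6$.

All other types are *decoys*. A decoy has a sensor called its *aim* and a set of *prerequisites*, which precede the aim in the sensor order. Its list consists of the prerequisites, the aim, and all catch sensors. Thus a decoy never escapes. It fires its aim exactly when the aim is ready and all prerequisites are busy.

For $e=(u,v)$, write
$$T^\pi_e:=\{a^\pi_u,a^\pi_v,b^{\bar\pi}_u,b^{\bar\pi}_v\},\qquad X^\pi_{v,-i}:=\{x^\pi_{v,j}:j\ne i\}.$$
For each $\pi$, we add the following decoy types *of phase $\pi$*. The indices $i,j$ range over $[3]$.

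| Aim | One type for each | Prerequisites | Multiplicity |
|---|---|---|---|
| $x^\pi_{v,i}$ | $v,i$ | none | 6 |
| $a^\pi_v$ | $v,i$ | $\{x^\pi_{v,i}\}$ | 2 |
| $b^\pi_v$ | $v,i$ | $\{a^\pi_v\}\cup X^{\bar\pi}_{v,-i}$ | 2 |
| $z_e$ | $e=(u,v)\in E_0,\ i\ne j$ | $T^\pi_e\cup\{x^\pi_{u,i},x^\pi_{v,j}\}$ | 1 |
| $z_e$ | $e=(u,v)\in E_1,\ i\ne j$ | $T^\pi_e\cup X^{\bar\pi}_{u,-i}\cup\{x^\pi_{v,j}\}$ | 1 |

All values are $1$. The game $N\mathcal I$ has $12\omega N$ targets, of which $12N$ are cargo. It has $6N$ decoys aimed at each color, front, or back sensor, and $12N$ aimed at each edge sensor.

For an ordering of $N\mathcal I$, let $\mu$ be the number of sensed cargo targets. Put
$$R:=\tau^2(3^{|V|}+4),\qquad K:=2^{k+2}(R+1).$$
We prove two statements.

- **(A)** If a coloring exists and $N>18\omega$, then some ordering has $\mu\le216\omega$.
- **(B)** If no coloring exists, then every ordering has $\mu\ge12N/K-1$.

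They imply that $g(\mathcal I)\ge1/\omega$ if and only if a coloring exists. For the finite problem, take $N=19\omega K$, which has polynomially many bits, and the threshold $12N-216\omega$.

**Proof of correctness: forward direction.** Given a coloring $(\chi_r)$, let *round $r$* be the following $\omega$ targets of phase $\pi=r\bmod2$. Within each step, we use a fixed order of the vertices or edges.

1. The decoys aimed at $x^\pi_{v,\chi_r(v)}$, for $v\in V$.
2. The front decoys with $i=\chi_r(v)$, for $v\in V$.
3. For each $e=(u,v)\in E$, the edge decoy with $j=\chi_r(v)$. We take $i=\chi_r(u)$ if $e\in E_0$, and $i=\chi_{r-1}(u)$ if $e\in E_1$.
4. The back decoys with $i=\chi_{r-1}(v)$, for $v\in V$.
5. The decoys aimed at the other $2|V|$ color sensors of phase $\pi$.
6. A cargo target with list $S^\pi$.

The types in step 3 exist because the coloring is proper.

A *segment* starts with $\tau$ copies of one color decoy of phase $1$. After them, every non-catch sensor is ready, except possibly that decoy's aim. The segment continues with rounds $0,1,\dots,2M+1$, where $M:=N-18\omega$.

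We modify the first two rounds. In steps 3, 4, and 6 of round $0$, and in steps 3 and 6 of round $1$, we instead send copies of the round's first decoy. These copies find their aim busy and go to catch sensors.

By induction over the positions, every other decoy in the rounds fires its aim:

- *The aim is ready.* Sensors with a phase are not used in consecutive rounds, and each edge sensor is used at intervals of exactly $\omega$. The one sensor that may be busy at the start recharges during round $0$.
- *The prerequisites are busy.* Each fired either in an earlier step of the same round or in a later step of the previous round. In both cases it fired at most $\tau$ positions earlier.

Hence the cargo escapes in rounds $2,\dots,2M+1$.

Blue sends six segments, applying a different permutation of the three colors to $(\chi_r)$ in each. Over the six permutations, a given color is mapped to each color twice. A given ordered pair of distinct colors is mapped to each such pair once. Therefore, rounds $2,\dots,2M+1$ of the six segments use exactly $M\ell_\gamma$ targets of each type $\gamma$.

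The other parts of the segments use at most $18\omega$ targets in total, so $N\mathcal I$ has enough targets of every type. Blue appends the unused targets arbitrarily. At least $12M=12N-216\omega$ cargo targets escape, which proves (A).

**Proof of correctness: backward direction.** Fix an ordering of $N\mathcal I$. If a cargo target with list $S^\pi$ escapes, then the $\tau$ targets before it fire exactly the sensors of $S^\pi$. We call these $\omega$ targets a *block of phase $\pi$* and number its positions $1,\dots,\omega$. Blocks are disjoint, since an escaping target fires nothing. There are $12N-\mu$ blocks, so exactly $\omega\mu$ targets lie outside them.

A block is *clean* if its first $\tau$ targets are decoys that fire their aims. A *chain* is a sequence of clean blocks with no targets between them.

**Claim 1.** *At most $2^{k+1}\mu$ blocks are not clean.*

*Proof.* Say that a decoy *misses* if it does not fire its aim. Let $m_j$ be the number of misses among decoys aimed at the last $j$ non-catch sensors, so $m_0=0$.

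Let $s$ be the $j$-th non-catch sensor from the end, and let $n_s$ be the number of decoys aimed at $s$. Counting the blocks in which $s$ fires shows that it fires at least $n_s-\mu$ times. Each firing is caused by a decoy aimed at $s$, by a sensed cargo target, or by a decoy that misses a later aim.

Hence at most $2\mu+m_{j-1}$ decoys aimed at $s$ miss. This gives $m_j\le2m_{j-1}+2\mu$, and so $m_j\le(2^{j+1}-2)\mu$. Every block that is not clean contains a miss or a sensed cargo target, and the claim follows. $\square$

**Claim 2.** *If some chain has more than $R$ blocks, then a coloring exists.*

*Proof.* Each edge sensor fires once in every block, and its firings are at least $\omega$ apart. Its position within the block therefore never decreases along a chain. These positions change fewer than $\tau^2$ times in total. Thus there is a chain $B_1,\dots,B_L$ with $L>3^{|V|}+4$ in which every edge sensor keeps a fixed position.

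For $r\ge2$, the back decoys of $B_r$ have prerequisites of the opposite phase. These must have fired in $B_{r-1}$, so the phases of the blocks alternate. This gives the following rule.

> $(*)$ Consider the decoy at position $p$ of $B_r$, where $r\ge2$. Its prerequisites of the same phase as $B_r$ fire before position $p$ in $B_r$. Its prerequisites of the opposite phase fire after position $p$ in $B_{r-1}$.

In particular, for $r\ge2$, the front sensor of each vertex fires before its back sensor in $B_r$.

Fix an edge $e$ and an endpoint $v$ of $e$. Let $p$ be the position of $z_e$.

We first show that, for $2\le r\le L-1$, the decoy firing $z_e$ in $B_r$ has the same phase $\pi$ as $B_r$. Otherwise, $b^\pi_v$ is one of its prerequisites, so both $a^\pi_v$ and $b^\pi_v$ fire before position $p$ in $B_r$. The decoy firing $z_e$ in $B_{r+1}$ has one of these two sensors as a prerequisite, whichever phase it has. By $(*)$, that sensor fires after position $p$ in $B_r$, a contradiction.

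Now let $2\le r\le L-3$. Applying $(*)$ repeatedly, we obtain two facts.

- The edge decoy in $B_r$ forces the front sensor of $v$ to fire before position $p$ in $B_r$. The front decoy then forces a color sensor of $v$ to fire before position $p$ in $B_r$.
- The edge decoy in $B_{r+2}$ forces the back sensor of $v$ to fire after position $p$ in $B_{r+1}$. The back decoy then forces two color sensors of $v$ to fire after position $p$ in $B_r$.

For every vertex $u$, let $\chi_r(u)$ be the index of its color sensor that fires first in $B_r$. We have shown that, for each endpoint $v$ of each edge $e$, the color sensor with index $\chi_r(v)$ fires before $z_e$ in $B_r$, and the other two fire after $z_e$.

Let $(i,j)$ be the indices of the decoy firing $z_e$ in $B_r$, where $e=(u,v)$. By $(*)$, we have $j=\chi_r(v)$. If $e\in E_0$, then $i=\chi_r(u)$. If $e\in E_1$ and $r\ge3$, then $i=\chi_{r-1}(u)$.

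Since $i\ne j$, the colorings $\chi_2,\dots,\chi_{L-3}$ properly color $L-4>3^{|V|}$ consecutive layers. Two of them coincide, say $\chi_r=\chi_{r'}$ with $r<r'$. Repeating $\chi_r,\dots,\chi_{r'-1}$ colors all layers. $\square$

Suppose that no coloring exists. By Claim 1, there are at least $12N-2^{k+2}\mu$ clean blocks. They form at most $1+\omega\mu+2^{k+1}\mu\le1+2^{k+2}\mu$ maximal chains. By Claim 2, each chain has at most $R$ blocks. Therefore
$$12N\le2^{k+2}\mu+R(1+2^{k+2}\mu)\le K(\mu+1),$$
which proves (B). $\square$

## 6 Conclusion

For long convoys and finite recharging time, only the list sizes matter against coordinated sensors, and Blue may as well sort her targets. Greedy sensors can be manipulated, but doing so optimally is PSPACE-hard. For targets of equal value, Theorem 4 describes how much this manipulation can gain.

Two questions remain open. First, our solution of the coordinated game uses a common recharging time, and we do not know whether sorting remains asymptotically optimal when sensors recharge at different speeds. Second, the gap in Theorem 6 is exponentially small, so the theorem does not settle how well $g$ can be approximated in polynomial time.

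## A Additional Material for Section 5

*Proof of Proposition 3.* Form a directed multigraph whose $\omega^k$ vertices are the vectors of remaining recharging times. Each vertex has one outgoing arc per type, leading to the state reached when a target of that type is sent. The arc's *reward* is the target's value if it escapes, and $0$ otherwise.

For a walk $C$, let $\mathrm{rew}(C)$ be its total reward, and let $\mathrm{cnt}(C)\in\mathbb N^\Gamma$ count its arcs by type. Write $\ell=(\ell_\gamma)_{\gamma\in\Gamma}$. Orderings of $N\mathcal I$ correspond to walks from the all-ready state with count vector $N\ell$.

Call a finite family $\mathcal C$ of closed walks *linked* if one walk from the all-ready state meets all of them. For such a family, consider the linear program
$$\max\ \sum_{C\in\mathcal C}\lambda_C\,\mathrm{rew}(C)\qquad\text{subject to}\qquad\sum_{C\in\mathcal C}\lambda_C\,\mathrm{cnt}(C)=\ell,\quad\lambda\ge0.$$
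Write $G_N:=\mathrm{OPT}_{\rm gr}(N\mathcal I)/N$.

Every feasible solution has value at most $\liminf G_N$. To see this, take a walk that links $\mathcal C$, say of length $J$, and insert $\lfloor\lambda_C(N-J)\rfloor$ copies of each $C$. This uses at most $N\ell_\gamma$ targets of each type $\gamma$. Append the remaining targets arbitrarily.

Conversely, decompose an optimal walk for $N\mathcal I$ into a simple path and a linked family of simple cycles with multiplicities. The path has bounded length, and there are only finitely many such families. Choose a subsequence along which $G_N$ tends to $\limsup G_N$, the family is constant, and the multiplicities divided by $N$ converge. The limit is a feasible solution of value $\limsup G_N$.

Hence $G_N$ converges, and its limit $Wg(\mathcal I)$ is the largest value of any of these programs. It is attained by a family of simple cycles. Passing to a basic optimal solution, we may assume that the family has at most $|\Gamma|$ members.

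A nondeterministic algorithm can now guess, step by step, a linking walk of length at most $|\Gamma|\omega^k$ and up to $|\Gamma|$ closed walks along it, each of length at most $\omega^k$. It stores only the current state, the start of the current closed walk, length counters, and the count vectors and rewards. It then solves the linear program and accepts if the value is at least $qW$. This uses polynomial space, so Savitch's theorem completes the proof. $\square$
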